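# On the optimal complexity exponent of Newton-type methods on smooth functions with bounded sublevel sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

where $n\ge2$ is fixed and $f$ is smooth but need not be convex. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$. When the Hessian is Lipschitz continuous, the cubic Newton method finds such a point in $\mathcal O(\varepsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006; Cartis et al., 2011). Goyens and Grapiglia (2025) obtained the same bound from two qualitative assumptions: $f\in\mathcal C^3$, and boundedness of

$$\mathcal L_f(x_0):=\{x\in\mathbb R^n: f(x)\le f(x_0)\}. \tag{1.2}$$

The exponent $3/2$ is usually regarded as sharp. However, the iterates escape to infinity in the example of Cartis et al. (2010), and the dimension grows with $1/\varepsilon$ in that of Carmon et al. (2020). Neither describes a given smooth function with a bounded sublevel set. For a fixed function, Gratton et al. (2024) refined the bound to $o(\varepsilon^{-3/2})$ and asked whether specific methods admit further refinement. If the third derivative is Lipschitz continuous, the exponent $4/3$ can be attained with tensors (Birgin et al., 2017) and also with Hessians alone (Doikov and Grapiglia, 2025; He and Zhang, 2026). Faster rates for cubic regularization are known under convexity or a Łojasiewicz inequality (Nesterov and Polyak, 2006; Zhou et al., 2018).

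We ask for the best exponent that Newton-type steps can achieve from smoothness and a bounded sublevel set alone. For $f\in\mathcal C^p$ with $p\ge7$, the answer is

$$\theta(n,p):=\frac13+\min\left\{1,\frac{n-2}{p-1}\right\}. \tag{1.3}$$

For $f\in\mathcal C^\infty$ it is $1/3$ in every dimension $n\ge2$. More precisely, we prove the following.

- **Upper bound (Theorem 3.7).** Algorithm 1 is a cubic Newton method that searches over the regularization parameter and three step lengths. It needs no problem constants. For small $\varepsilon$ and $p\ge7$, it uses $\mathcal O(\varepsilon^{-\theta(n,p)})$ evaluations, up to logarithmic factors. On every $\mathcal C^\infty$ function with a bounded sublevel set, it uses $\mathcal O(\varepsilon^{-1/3-\delta})$ evaluations for every $\delta>0$.
- **Lower bounds (Theorems 4.2 and 4.4).** These exponents cannot be improved by any sequence of inexact regularized Newton steps that satisfies a weak decrease condition and has step lengths $t$ with $1/\log^2(1/\varepsilon)\le|t|\le1$. This holds even if the parameters are chosen with full knowledge of $f$. The exponent $1/3$ is already forced by a single $\mathcal C^\infty$ function.

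The constants depend on $n$, $p$ and bounds on $f$, and they can be very large. The lower bounds concern the stated class of methods. They do not apply to arbitrary oracle algorithms, such as the trapping methods of Zhou et al. (2026), which have smaller exponents on a cube when $p$ is large. We also prove bounds for $4\le p\le6$. They match when $n>p$ and leave a gap otherwise.

Several ingredients are borrowed. Trying both signs of a step to cancel the third derivative is an idea of Carmon et al. (2017). The convexity of a cubic polynomial between points where its Hessian is positive semidefinite is exploited by Ahmadi and Zhang (2022). We use both ideas in Lemma 3.4, whose immediate consequence, the exponent $4/3$, is not new. To go below it we use the quantitative Sard theorem of Yomdin (1983). A direct application would give $n-1$ in (1.3). We obtain the sharp value $n-2$ by showing that the region where steps must be short contains few nearly critical points. The lower bound places a function in the style of Whitney (1935) on the floor of a curved valley in the style of Rosenbrock (1960).

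## 2 The cubic Newton method with a step-length search

At an iterate $x_k$, write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and

$$q_k(s):=\langle g_k,s\rangle+\tfrac12\langle H_ks,s\rangle,\qquad m_{k,\sigma}(s):=q_k(s)+\tfrac\sigma6\|s\|^3. \tag{2.1}$$

A global minimizer $s$ of $m_{k,\sigma}$ satisfies (Nesterov and Polyak, 2006)

$$(H_k+\lambda I)s=-g_k,\qquad H_k+\lambda I\succeq0,\qquad\lambda=\tfrac\sigma2\|s\|. \tag{2.2}$$

Goyens and Grapiglia (2025) keep $\sigma$ above a fixed $\sigma_{\min}>0$ in order to confine the trial points. This safeguard rules out any exponent below $1/2$. Indeed, take $f(x)=\|x\|^{2j}$ with $j\ge2$. Near the origin, their estimate (3.4) bounds the steps by $\mathcal O(\|x\|^{j-1/2})$, so $\|x_k\|^{3/2-j}$ grows at most linearly in $k$. Their method therefore needs $\Omega(\varepsilon^{-1/2+1/(2j-1)})$ iterations.

Algorithm 1 lets $\sigma$ range from $\varepsilon$ upwards. It compares trial points after charging a price $\eta_k$ per unit of distance, as in the variational principle of Ekeland (1974). A low price favors long steps along a valley. A higher price favors short steps that return to the valley floor, where the gradient is small. The price rises slowly and is reset when it exceeds half the gradient norm.

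**Algorithm 1** Cubic Newton method with a step-length search

> **Step 0: Initialization.** Given $x_0\in\mathbb R^n$ and $\varepsilon\in(0,1/e]$, set $\tau=1/(300\log(1/\varepsilon))$, $\eta_0=\varepsilon/8$ and $k=0$.
>
> **Step 1: Termination and restart.** If $\|g_k\|\le\varepsilon$, return $x_k$. Otherwise, if $\eta_k>\|g_k\|/2$, reset $\eta_k=\varepsilon/8$.
>
> **Step 2: Step computation.** For $\sigma=\varepsilon,2\varepsilon,4\varepsilon,\dots$, compute a global minimizer $s_\sigma$ of $m_{k,\sigma}$. Stop after the first one with $\|s_\sigma\|\le\varepsilon^3$.
>
> **Step 3: Selection.** Among the points $y=x_k+ts_\sigma$ with $t\in\{1,-1,\tau\}$, let $x_{k+1}$ minimize $f(y)+\eta_k\|y-x_k\|$. Set $\eta_{k+1}=(1+12\tau^2)\eta_k$ and $k\leftarrow k+1$, and go to Step 1.

An iterate at which the price is reset is a *restart point*. The restart points divide the run into *cycles*. From now on, $\eta_k$ denotes the value used in Step 3. We write

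$$\ell_k:=\|x_{k+1}-x_k\|,\qquad\Gamma_k:=f(x_k)-f(x_{k+1})-\eta_k\ell_k \tag{2.3}$$

for the length of the move and its net decrease, and $\mu_k:=\max\{0,-\lambda_{\min}(H_k)\}$.

## 3 Convergence and complexity analysis

We first bound the decrease achieved in a cycle, and then count the cycles. Let $M\ge1$ and let $p\ge3$ be an integer.

**A1.** *The set $\mathcal L_f(x_0)$ has diameter at most $M$.*

**A2.** *The function $f$ is of class $\mathcal C^p$, and $\|\mathrm D^jf\|\le M$ for $1\le j\le p$ at all points within distance $2$ of $\mathcal L_f(x_0)$.*

Every $\mathcal C^p$ function with a bounded sublevel set satisfies these assumptions for some $M$. They imply $f(x_0)-\min f\le M^2$. Throughout this section we assume A1, A2 and $\varepsilon\le1/(160M^2)$. The letters $c$ and $C$ denote positive constants that depend only on $n$, $p$ and $M$. Note that $\tau\le1/300$.

**Lemma 3.1.** *For every $\rho\ge\varepsilon^3$, Step 2 computes a step $s=s_\sigma$ with $\|s\|\le\rho$ such that $\|s\|>\rho/2$ or $\sigma=\varepsilon$.*

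*Proof.* Take the first computed step with $\|s\|\le\rho$. If $\sigma\ne\varepsilon$, its predecessor $s'$ has $\|s'\|>\rho$. By (2.2), $s$ minimizes $q_k+\frac\lambda2\|\cdot\|^2$, and $s'$ minimizes the same function with its own multiplier $\lambda'$. Adding the two optimality inequalities gives $(\lambda-\lambda')(\|s\|^2-\|s'\|^2)\le0$. Hence $\lambda'\le\lambda$, which means $\|s'\|\le2\|s\|$. □

**Lemma 3.2.** *All iterates belong to $\mathcal L_f(x_0)$, and every iteration that does not terminate satisfies*

$$\Gamma_k\ge\frac{\|g_k\|^2}{80M}>2M\varepsilon^3. \tag{3.1}$$

*An iteration uses at most $C\log(1/\varepsilon)$ function values, and a cycle has at most $C\log^3(1/\varepsilon)$ iterations.*

*Proof.* Suppose $x_k\in\mathcal L_f(x_0)$, and apply Lemma 3.1 with $\rho=\|g_k\|/(10M)$. The case $\sigma=\varepsilon$ would give $\|g_k\|\le(M+\lambda)\rho\le\|g_k\|/5$, so $\|s\|>\rho/2$. By (2.2), $\lambda\|s\|\ge\|g_k\|-M\|s\|$. Therefore

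$$f(x_k)-f(x_k+s)\ge\lambda\|s\|^2-\tfrac32M\|s\|^2\ge\tfrac34\|g_k\|\|s\|.$$

Since $\eta_k\le\|g_k\|/2$, this proves (3.1) and $x_{k+1}\in\mathcal L_f(x_0)$.

The inequality $\frac\sigma2\|s_\sigma\|^2\le M(1+\|s_\sigma\|)$ shows that Step 2 stops once $\sigma\ge4M\varepsilon^{-6}$. Finally, within a cycle $\eta_k$ grows by the factor $1+12\tau^2$ and stays in $[\varepsilon/8,M/2]$. □

For a ball $B$, let $\omega(B):=\sup_{y,z\in B}\|\mathrm D^3f(y)-\mathrm D^3f(z)\|$. Thanks to the three step lengths, the next estimates involve only this oscillation of the third derivative, and not its size.

**Lemma 3.3.** *Let $s$ be computed at iteration $k$, with multiplier $\lambda$. Suppose that a ball $B$ contains $x_k\pm s$ and that $\omega(B)\|s\|^2\le\eta_k$. Then*

$$-q_k(s)\le\frac{3\Gamma_k}{2\tau}+(1+8\tau^2)\eta_k\|s\|+\mu_k\|s\|^2, \tag{3.2}$$

$$\lambda\|s\|^2\le\frac{4\Gamma_k}{\tau}+7\eta_k\|s\|. \tag{3.3}$$

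*Proof.* Put $A=-\langle g_k,s\rangle\ge0$, $P=\lambda\|s\|^2$, $E=\eta_k\|s\|$ and $T=\frac16\mathrm D^3f(x_k)[s]^3$. Then $\langle H_ks,s\rangle=A-P$ and $Q:=-q_k(s)=(A+P)/2$. Step 3 and Taylor's formula give

$$\Gamma_k\ge At-\tfrac12(A-P)t^2-Tt^3-\left(|t|+\tfrac16|t|^3\right)E,\qquad t\in\{1,-1,\tau\}. \tag{3.4}$$

If $T\ge2A+2E$, the choice $t=-1$ yields $\Gamma_k\ge Q$, and both claims follow. Otherwise, $t=\tau$ yields

$$\Gamma_k/\tau\ge A-\tfrac\tau2(A-P)-2\tau^2A-(1+3\tau^2)E. \tag{3.5}$$

The first two terms sum to $Q+\frac{1-\tau}2(A-P)\ge Q-\frac12\mu_k\|s\|^2$, and $A\le2Q$. Thus

$$(1-4\tau^2)Q\le\Gamma_k/\tau+(1+3\tau^2)E+\tfrac12\mu_k\|s\|^2,$$

which implies (3.2). Inequality (3.5) also gives $A\le2\Gamma_k/\tau+4E$. Adding (3.4) for $t=1$ and $t=-1$ gives $P\le A+2\Gamma_k+3E$, and (3.3) follows. □

**Lemma 3.4 (Decrease in a cycle).** *Let $z$ be a restart point. Suppose that $r\in[\varepsilon^3,1]$ satisfies*

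$$\omega(B[z;2r])\,r^2\le\|\nabla f(z)\|/6.$$

*Then the cycle that ends at $z$ decreases $f$ by at least $\tau^2r\|\nabla f(z)\|/192$.*

*Proof.* Write $z=x_{b+1}$, $\bar\eta=\eta_b$ and $\omega=\omega(B[z;2r])$. The restart test gives $\bar\eta>\|\nabla f(z)\|/3>\varepsilon/3$, so the cycle began with a price below $\bar\eta/2$. Let $a,\dots,b$ be its iterations with $\eta_k\ge\bar\eta/2$. There are at least $(\log2)/(12\tau^2)$ of them, and each satisfies $\omega r^2\le\eta_k$.

Suppose that the conclusion fails, so that $f(x_a)-f(z)\le\tau^2\bar\eta r/64$. By (2.3),

$$\sum_{k=a}^b\ell_k\le\frac{\tau^2r}{32},\qquad\Gamma_k\le\frac{\tau\eta_kr}{8}\quad(a\le k\le b). \tag{3.6}$$

In particular, Lemma 3.3 applies at these iterations to every computed step with $\|s\|\le r$. We will show that the net decrease must then become smaller than (3.1) allows.

*The negative curvature is small.* Apply Lemma 3.1 with $\rho=r$. If $\sigma=\varepsilon$, then $\lambda\le\varepsilon/2\le4\eta_k$. If $\|s\|>r/2$, then (3.3) and (3.6) give $\lambda\|s\|\le8\eta_k$. In both cases,

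$$\mu_k\le\lambda\le\mu:=16\bar\eta/r\qquad(a\le k\le b). \tag{3.7}$$

*The model at $x_k$ bounds the remaining decrease.* Fix $a\le k<b$, and put $d=x_b-x_k$ and $d'=\frac23d$. By (3.6), both $\mu\|d\|$ and $\omega\|d\|^2$ are at most $\tau^2\eta_k$. The number $\mathrm D^3f(x_k)[d]^3$ differs from $\langle(H_b-H_k)d,d\rangle$ by at most $\omega\|d\|^3$. Taylor's formula therefore gives

$$\begin{aligned}f(x_b)-f(x_k)&\ge\langle g_k,d\rangle+\tfrac13\langle H_kd,d\rangle+\tfrac16\langle H_bd,d\rangle-\tfrac13\omega\|d\|^3\\&\ge\tfrac32q_k(d')-\tau^2\eta_k\|d\|.\end{aligned} \tag{3.8}$$

We claim that

$$-q_k(d')\le3\Gamma_k/\tau+(1+10\tau^2)\eta_k\|d'\|. \tag{3.9}$$

If $\|d'\|<\varepsilon^3$, the left-hand side is at most $2M\varepsilon^3$ and (3.1) suffices. Otherwise, take $s$ from Lemma 3.1 with $\rho=\|d'\|$. By (3.2),

$$-q_k(s)\le\frac{3\Gamma_k}{2\tau}+(1+9\tau^2)\eta_k\|s\|.$$

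If $\sigma=\varepsilon$, comparing the cubic model at $s$ and $d'$ gives $-q_k(d')\le-q_k(s)+\tau^2\eta_k\|d'\|$. If $\alpha:=\|s\|/\|d'\|>1/2$, comparing it at $s$ and $\alpha d'$ gives

$$-q_k(d')\le-\frac{q_k(\alpha d')}{\alpha}+\frac\mu2\|d'\|^2\le-\frac{q_k(s)}\alpha+\tau^2\eta_k\|d'\|.$$

In either case (3.9) follows. Together with (3.8), it yields

$$\sum_{i=k}^{b-1}(\Gamma_i+\eta_i\ell_i)=f(x_k)-f(x_b)\le\frac{5\Gamma_k}\tau+(1+11\tau^2)\eta_k\sum_{i=k}^{b-1}\ell_i. \tag{3.10}$$

*The rising price gives a contraction.* For $i>k$ we have $\eta_i-(1+11\tau^2)\eta_k\ge\tau^2\bar\eta/2$. Define $U_k:=\sum_{i=k}^{b-1}(\Gamma_i+\frac12\tau^2\bar\eta\ell_i)$. Then (3.10) implies

$$U_{k+1}\le\frac{5\Gamma_k}\tau+11\tau^2\bar\eta\ell_k\le\frac5\tau(U_k-U_{k+1}).$$

Since $U_a\le f(x_a)-f(z)\le M$ and $b-1-a\ge0.057/\tau^2$, we obtain

$$\Gamma_{b-1}\le U_{b-1}\le M(1+\tau/5)^{-0.057/\tau^2}\le Me^{-1/(100\tau)}=M\varepsilon^3.$$

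This contradicts (3.1). □

A cycle that achieves little decrease thus ends at a nearly critical point. The values of $f$ at such points occupy a small part of its range. We use the following theorem of Yomdin (1983); see also Yomdin and Comte (2004, Chapter 1).

**Lemma 3.5 (Quantitative Sard theorem).** *Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^n$, let $B$ be a ball of radius $h$, and let $G>0$. The set $\{P(x):x\in B,\ \|\nabla P(x)\|\le G\}$ can be covered by $N(n,d)$ intervals of length $Gh$, where $N(n,d)$ depends only on $n$ and $d$.*

Assume now that $p\ge4$. Given $G\in(0,1]$, set $h=G^{1/(p-1)}$. In the manner of Fefferman and Phong (1978), we attach to each $x\in\mathcal L_f(x_0)$ the scale

$$\varrho(x):=\max\left\{h,\ \max_{2\le j\le p-1}\left(\|\mathrm D^jf(x)\|/M\right)^{1/(p-j)}\right\}\in[h,1].$$

For $R\in[h,1]$, let

$$\mathcal E(G,R):=\{x\in\mathcal L_f(x_0):\|\nabla f(x)\|\le G,\ R/2<\varrho(x)\le R\}.$$

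For $x$ in this set, Taylor's formula gives

$$\|\mathrm D^jf(y)\|\le CR^{p-j}\qquad\text{for }y\in B[x;2R],\quad1\le j\le p. \tag{3.11}$$

When $R$ is small, the bound on the fourth derivative permits a large $r$ in Lemma 3.4. When $R$ is large, the next lemma shows that $\mathcal E(G,R)$ is as thin as a hypersurface.

**Lemma 3.6.** *The set $\mathcal E(G,R)$ can be covered by $CR^{-1}h^{1-n}\log(2/h)$ balls of radius $h$ centered in it. Its image under $f$ can be covered by $CR^{-1}h^{1-n}\log(2/h)$ intervals of length $Gh$.*

*Proof.* On each such ball, the Taylor polynomial of degree $p-1$ approximates $f$ within $MGh$, and its gradient approximates $\nabla f$ within $MG$. The second claim thus follows from the first and Lemma 3.5.

Write $\mathcal E=\mathcal E(G,R)$, and let $c_1<1/2$ be a small constant. If $h\ge c_1R$, the trivial bound $Ch^{-n}$ suffices. Assume that $h<c_1R$. We can cover $\mathcal E$ by $CR^{-n}$ balls $B[x;c_1R]$ with $x\in\mathcal E$. Fix one, and let $X$ be the $h$-neighborhood of $\mathcal E\cap B[x;c_1R]$. By a packing argument, it is enough to show that

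$$\operatorname{vol}X\le CR^{n-1}h\log(2/h). \tag{3.12}$$

Since $\varrho(x)>R/2>h$, there are $j\in\{2,\dots,p-1\}$ and a unit vector $e$ with $|\mathrm D^jf(x)[e]^j|\ge cR^{p-j}$. Choose a basis of unit vectors $e_1,\dots,e_n$ close to $e$, with determinant bounded away from zero. Let $\partial^\beta$ denote partial derivatives in this basis. By (3.11), if the basis is close enough to $e$ and $c_1$ is small enough, then

$$|\partial^\beta f|\ge cR^{p-j}\quad\text{on }B:=B[x;2c_1R],\quad\text{for all }|\beta|=j. \tag{3.13}$$

Let $y\in X\subset B$. Expanding $\nabla f$ from $y$ to a point of $\mathcal E\cap B[x;c_1R]$ within distance $h$ gives

$$\|\nabla f(y)\|\le G+\sum_{i=2}^jh^{i-1}\|\mathrm D^if(y)\|+Ch^jR^{p-j-1}.$$

By (3.13), the first and last terms are at most $Ch^{j-1}\|\mathrm D^jf(y)\|$. The numbers $a_i:=h^i\max_{|\beta|=i}|\partial^\beta f(y)|$ therefore satisfy $a_1\le C_1\max_{2\le i\le j}a_i$ for a constant $C_1\ge1$. Hence $a_i\le C_1a_{i+1}$ for some $1\le i<j$. It follows that

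$$|\partial^\beta f(y)|\le C_1h\,|\partial_l\partial^\beta f(y)| \tag{3.14}$$

for some index $l$ and some $\beta$ with $1\le|\beta|<j$.

Fix $\beta$ and $l$, and put $m=j-|\beta|$. Let $\psi$ be the restriction of $\partial^\beta f/R^{p-j}$ to a chord of $B$ parallel to $e_l$. Then $|\psi^{(m)}|\ge c$ and $|\psi|\le CR^m$. We bound the length of the part of the chord where (3.14) holds.

First, suppose that the set $\{|\psi|\le h^m\}$ has length $L>0$. It contains $m+1$ points at mutual distances at least $L/(2m)$. The divided difference of $\psi$ at these points gives $c\le C(h/L)^m$, so $L\le Ch$.

Second, by Rolle's theorem, the chord splits into at most $2m$ intervals on which $|\psi|$ is monotone. On each of them, the variation of $\log|\psi|$ over $\{|\psi|>h^m\}$ is at most $C\log(2/h)$. The part of this set where $|\psi'/\psi|\ge1/(C_1h)$ thus has length at most $Ch\log(2/h)$.

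Fubini's theorem and a sum over $\beta$ and $l$ give (3.12). □

**Theorem 3.7 (Complexity of Algorithm 1).** *Let $n\ge2$, and assume A1 and A2 with $p\ge4$. There are $C,\varepsilon_0>0$, depending only on $n$, $p$ and $M$, such that for $\varepsilon\le\varepsilon_0$ Algorithm 1 returns an $\varepsilon$-stationary point after at most*

$$C\varepsilon^{-\bar\theta}\log^7(1/\varepsilon),\qquad\bar\theta:=\min\left\{\frac43,\ \frac{n-2}{p-1}+\max\left\{\frac13,\frac2{p-1}\right\}\right\}, \tag{3.15}$$

*iterations. Each iteration uses one gradient, one Hessian and $\mathcal O(\log(1/\varepsilon))$ function values. We have $\bar\theta=\theta(n,p)$ if $p\ge7$ or $n>p$.*

*In particular, if $f\in\mathcal C^\infty$ and $\mathcal L_f(x_0)$ is bounded, the number of evaluations is $\mathcal O(\varepsilon^{-1/3-\delta})$ for every $\delta>0$.*

*Proof.* By Lemma 3.2, it suffices to show that there are at most $C\varepsilon^{-\bar\theta}\log^4(1/\varepsilon)$ restart points.

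Lemma 3.4 always applies with $r=(\varepsilon/(24M))^{1/3}$. This bounds the number of restart points by $C\tau^{-2}\varepsilon^{-4/3}$, which gives the first term of the minimum. With $r=(24M)^{-1/3}$, it shows that at most $C\tau^{-2}$ of them have gradient norm above $1$.

Sort the remaining restart points $z$ into classes indexed by powers of two $G\in(\varepsilon,1]$ and $R\in[h,1]$, according to

$$G/2<\|\nabla f(z)\|\le G,\qquad z\in\mathcal E(G,R).$$

By (3.11), $\omega(B[z;2r])\le CR^{p-4}r$ for $r\le R$. Lemma 3.4 thus applies with

$$r=c\,(GR^{4-p})^{1/3}=c\,h\,(h/R)^{(p-4)/3}\le h.$$

Since $f$ decreases along the run, the values $f(z)$ within one class are at least $c\tau^2Gr$ apart. An interval of length $Gh$ contains at most $Ch/(\tau^2r)$ of them. By Lemma 3.6, the class has at most

$$C\tau^{-2}\log(2/h)\,h^{-n}(R/h)^{(p-7)/3} \tag{3.16}$$

elements. This is largest at $R=1$ if $p\ge7$, and at $R=h$ otherwise. In both cases,

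$$h^{-n}(R/h)^{(p-7)/3}\le G^{-\frac{n-2}{p-1}-\max\{\frac13,\frac2{p-1}\}}.$$

There are $\mathcal O(\log(1/\varepsilon))$ values of $R$, and the sum over $G$ is geometric. This proves (3.15). For $f\in\mathcal C^\infty$, take $p\ge7$ with $(n-2)/(p-1)<\delta$. □

For $p=3$, Lemma 3.4 applies with $r=(\varepsilon/(12M))^{1/2}$. The same algorithm therefore retains the bound $\mathcal O(\varepsilon^{-3/2})$, up to logarithmic factors, under the assumptions of Goyens and Grapiglia (2025).

## 4 Lower complexity bounds

Let $\kappa\in(0,1]$. We call $x_{k+1}=x_k+t_ks_k$ a *Newton-type step* with constant $\kappa$ if $|t_k|\le1$ and, for some $\lambda_k\ge0$,

$$\|g_k+(H_k+\lambda_kI)s_k\|\le\tfrac12\lambda_k\|s_k\|, \tag{4.1}$$

$$f(x_k)-f(x_{k+1})\ge\kappa\min\{\|g_k\|,\|g_{k+1}\|\}^2. \tag{4.2}$$

No restriction is placed on how $\lambda_k$, $s_k$ and $t_k$ are found. Newton steps, regularized Newton steps and exact trust-region steps satisfy (4.1). With $\lambda_k=\sigma\|s_k\|/2$, it is precisely the residual condition of Goyens and Grapiglia (2025). Their acceptance test implies (4.2), because $\sigma$ and the gradients are bounded. By (3.1), Algorithm 1 takes Newton-type steps with $\kappa=1/(80M)$.

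Our examples are valleys along the unit sphere. Put $w(z)=\|z\|-1$ and $\mathcal S=\{z:1/2\le\|z\|\le2\}$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $0$ for $\|z\|\le1/4$ and $1$ for $\|z\|\ge1/3$. Given a function $\varphi$ on $\mathbb R^n\setminus\{0\}$ that is constant along rays, define

$$f=\chi\cdot\left(\tfrac12w^2+\varphi\right)+1-\chi. \tag{4.3}$$

If $f(x_0)<\frac18+\min\{0,\inf\varphi\}$, then $\mathcal L_f(x_0)\subset\mathcal S$. This will hold in both examples. On $\mathcal S$, with $\nu=z/\|z\|$,

$$\nabla f=w\nu+\nabla\varphi,\qquad\nabla\varphi\perp\nu,\qquad\nabla^2f=\nu\nu^T+\frac w{\|z\|}(I-\nu\nu^T)+\nabla^2\varphi. \tag{4.4}$$

Write $w_k=w(x_k)$. In this section, constants may depend on any fixed parameter, including $\kappa$, but not on $\varepsilon$, $k$ or the sequence. We first show that a valley of slope $\zeta$ limits the steps to a length of order $\zeta^{1/3}$.

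**Lemma 4.1.** *There are $c_*,C>0$, depending only on $\kappa$, with the following property. Consider a Newton-type step for (4.3) with $x_k,x_{k+1}\in\mathcal S$. Suppose that, for some $\zeta>0$,*

$$\|\nabla\varphi(x_k)\|\le\zeta,\qquad\|\nabla^2\varphi(x_k)\|\le\zeta^{2/3},\qquad\varphi(x_k)-\varphi(x_{k+1})\le\zeta\ell_k+c_*\ell_k^4.$$

*Then*

$$w_{k+1}^2\le(1-\kappa/2)w_k^2+C\zeta^{4/3},\qquad\ell_k^4\le C(w_k^2+\zeta^{4/3}). \tag{4.5}$$

*Proof.* Let $d=\langle x_{k+1}-x_k,x_k/\|x_k\|\rangle$ and $a=|w_k|+\zeta^{2/3}$. Condition (4.1) implies $\langle g_k,s_k\rangle+\langle H_ks_k,s_k\rangle\le0$. Multiplying by $t_k^2$ and using (4.4) and $|t_k|\le1$ gives

$$d^2\le|w_k||d|+\zeta\ell_k+2a\ell_k^2,\qquad\text{hence}\qquad d^2\le2a^2+5a\ell_k^2.$$

The identity $\|x_{k+1}\|^2-\|x_k\|^2=2\|x_k\|d+\ell_k^2$ gives $\ell_k^2\le4|w_{k+1}-w_k|+4|d|$. These two estimates imply, for an absolute constant $C_0$,

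$$\ell_k^4\le C_0(w_{k+1}^2+w_k^2+\zeta^{4/3}). \tag{4.6}$$

Set $c_*=\kappa/(16C_0)$. We have $\zeta\ell_k\le c_*\ell_k^4+c_*^{-1/3}\zeta^{4/3}$ and $\|\nabla f\|\ge|w|$. Thus (4.2) and (4.6) give

$$\tfrac12w_{k+1}^2+\kappa\min\{w_k^2,w_{k+1}^2\}\le\tfrac12w_k^2+\tfrac\kappa8(w_k^2+w_{k+1}^2)+C\zeta^{4/3}.$$

Whichever term attains the minimum, the first inequality in (4.5) follows. The second then follows from (4.6). □

**Theorem 4.2 (A single smooth function).** *For every $n\ge2$, there is $f\in\mathcal C^\infty(\mathbb R^n)$ with bounded sublevel sets and the following property. For every $\kappa\in(0,1]$ there are $x_0$ and $c>0$ such that, for all small $\varepsilon$, every sequence of Newton-type steps from $x_0$ needs at least $c\,\varepsilon^{-1/3}/\log^3(1/\varepsilon)$ steps to reach an $\varepsilon$-stationary point.*

*Proof.* In (4.3) take $\varphi(z)=\exp(-1/(1-z_n/\|z\|))$, extended by zero on the positive $z_n$-axis. For small $F>0$, the set $\{\varphi\le F\}$ is a narrow convex cone. On its part with $\|z\|\ge1/3$, differentiation gives

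$$\|\nabla\varphi\|\le\zeta(F):=CF\log^2(1/F),\qquad\|\nabla^2\varphi\|\le\zeta(F)^{2/3}.$$

On its intersection with $\mathcal S$, we also have $\|\nabla\varphi\|\ge\varphi$.

Choose $x_0$ on the unit sphere with $f(x_0)>0$ small. Put $F_k=f(x_k)$ and $\zeta_k=\zeta(F_k)$. The segment $[x_k,x_{k+1}]$ lies in $\{\varphi\le F_k,\ \|z\|\ge1/3\}$, so Lemma 4.1 applies with $\zeta_k$.

We show by induction that $w_k^2\le K\zeta_k^{4/3}$, where $K=4C/\kappa$ and $C$ is the constant in (4.5). This holds for $k=0$. If it holds for $k$, then $w_{k+1}^2\le(1-\kappa/4)K\zeta_k^{4/3}$ and

$$F_k-F_{k+1}\le\tfrac12w_k^2+\zeta_k\ell_k\le CF_k^{4/3}\log^3(1/F_k). \tag{4.7}$$

For $F_0$ small enough, $F_{k+1}/F_k$ is so close to $1$ that $\zeta_{k+1}^{4/3}\ge(1-\kappa/4)\zeta_k^{4/3}$. This completes the induction.

It follows that $\|g_k\|\ge\varphi(x_k)\ge F_k/2$, so $\varepsilon$-stationarity requires $F_k\le2\varepsilon$. Until then, (4.7) shows that $F_k^{-1/3}$ grows by at most $C\log^3(1/\varepsilon)$ per step. □

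For finite smoothness, we confine the iterates to a long winding channel on the sphere. Its shape comes from a theorem of Assouad (1983, Section 4): if $1<\alpha<m$, there is $\Phi:[0,1]\to\mathbb R^m$ with

$$c|t-t'|^{1/\alpha}\le\|\Phi(t)-\Phi(t')\|\le C|t-t'|^{1/\alpha}\qquad\text{for all }t,t'. \tag{4.8}$$

For $\alpha=1$, a segment has this property.

**Lemma 4.3.** *Let $m\ge1$, and let $\alpha=1$ or $1<\alpha<m$. For all small $h$, the ball $B[0;1/2]\subset\mathbb R^m$ contains a smooth simple curve of length $\Lambda\in[ch^{1-\alpha},Ch^{1-\alpha}]$ whose open normal discs of radius $h$ are disjoint. On the open tube that they form, let $u\in(0,\Lambda)$ be the arclength coordinate, $v$ the distance to the curve, and $b=v^2/h$. Then*

$$\|\nabla u\|\ge\tfrac12,\qquad\nabla u\perp\nabla b,\qquad\|\nabla b\|=2v/h,\qquad\|\mathrm D^ju\|+\|\mathrm D^jb\|\le C_jh^{1-j}\quad(j\ge1), \tag{4.9}$$

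*and, for all $y,y'$ in the tube,*

$$|u(y)-u(y')|\le Ch\,(1+\|y-y'\|/h)^\alpha. \tag{4.10}$$

*The constants do not depend on $h$.*

*Proof.* Scale $\Phi$ into $B[0;1/4]$, and take a cubic lattice of small mesh $a$. The vertices and edges of the closed cubes that meet $\Phi$ form a connected graph. To each vertex $P$, assign a parameter $t(P)$ such that $\Phi(t(P))$ lies in a cube at $P$. Take a shortest path from a vertex of a cube containing $\Phi(0)$ to a vertex of a cube containing $\Phi(1)$.

By (4.8), adjacent vertices have parameters within $Ca^\alpha$ of each other, so the path has at least $ca^{-\alpha}$ edges. The arc of $\Phi$ between $t(P)$ and $t(P')$ meets at most $C(1+|t(P)-t(P')|/a^\alpha)$ cubes. Since the path is shortest, it has at most $C(1+\|P-P'\|/a)^\alpha$ edges between any two of its vertices $P$ and $P'$.

Round each corner, within distance $a/4$ of its vertex, by a scaled copy of one fixed smooth arc. Up to scaling and translation, the resulting simple curve has finitely many local patterns. It therefore has a tubular neighborhood of radius $h=c_0a$, with $c_0$ independent of $a$, on which (4.9) holds. The edge counts give (4.10) and the bounds on $\Lambda$. □

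**Theorem 4.4 (Optimality of the exponent).** *Let $n\ge2$ and $p\ge4$. There is $M=M(n,p)$ with the following property. For every $\kappa\in(0,1]$, every $\delta>0$ and all small $\varepsilon$, there are $f$ and $x_0$ satisfying A1 and A2 such that every sequence of Newton-type steps from $x_0$ with $|t_k|\ge1/\log^2(1/\varepsilon)$ has*

$$\|\nabla f(x_k)\|>\varepsilon\qquad\text{for all }k\le\varepsilon^{-\theta(n,p)+\delta}.$$

*Proof.* Let $m=n-1$. Take $\alpha=1$ if $m=1$, and $1<\alpha<\min\{m,p\}$ otherwise. Fix $\gamma\in(0,1/2)$ and put $h=\varepsilon^{1/(p-1+2\gamma)}$. As $\varepsilon\to0$,

$$\varepsilon h^{1-p-\gamma}=o(1),\qquad\varepsilon^{1/3}\log^2(1/\varepsilon)=o(h). \tag{4.11}$$

*The function.* On the tube of Lemma 4.3, let $\varphi_0=\varepsilon(Kb-8u)$, where $K$ is a constant chosen below. Consider the compact set $\mathcal N=\{\Lambda/4\le u\le3\Lambda/4,\ v\le h/2\}$.

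We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). Suppose that a jet of order $p$ on a closed set is bounded by $N$, and that for each $j\le p$ the Taylor remainder of its $j$th derivative between $y$ and $y'$ is at most $N\|y-y'\|^{p+\gamma-j}$. Then the jet extends to a function on $\mathbb R^m$ with $\mathcal C^p$ norm at most $CN$, where $C$ does not depend on the set.

The jet of $\varphi_0$ on $\mathcal N$ satisfies these conditions with $N=C\varepsilon h^{1-p-\gamma}$. Indeed, for $\|y-y'\|\le ch$ the segment lies in the tube, and we apply Taylor's formula with (4.9). For $\|y-y'\|>ch$, (4.9) and (4.10) bound the remainder by $C\varepsilon h^{1-j}(\|y-y'\|/h)^{p-j}$.

Extend $\varphi_0$, and multiply it by a fixed compactly supported cutoff that equals $1$ on the unit ball. Define $\varphi=\varphi_0\circ\pi$ for $z_n>0$, where $\pi(z)=(z_1,\dots,z_{n-1})/z_n$, and $\varphi=0$ elsewhere. By (4.11), the $\mathcal C^p$ norm of $\varphi$ on $\{\|z\|\ge1/4\}$ is $o(1)$.

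We also regard $u$, $v$ and $b$ as functions of $z$ through $\pi$. Let $f$ be given by (4.3), and let $x_0$ be the point of the unit sphere with $u=\Lambda/2$ and $v=0$. Then A1 and A2 hold with a constant $M(n,p)$.

Let $\mathcal T=\{z\in\mathcal S:z_n>0,\ \pi(z)\in\mathcal N\}$. The singular values of $\mathrm D\pi$ are at least $1/2$ there. By (4.9), we can fix $K$, and then $V=C\varepsilon$, so that on $\mathcal T$

$$2\varepsilon\le\|\nabla\varphi\|\le V/4,\qquad\text{and}\qquad\|\nabla\varphi\|\ge16\varepsilon\|\nabla u\|\quad\text{where }v\ge h/8. \tag{4.12}$$

Moreover, $\|\mathrm D^j\varphi\|\le C\varepsilon h^{1-j}$ on $\mathcal T$ for $1\le j\le p$. By (4.4) and (4.12), no point of $\mathcal T$ is $\varepsilon$-stationary.

*Steps from $\mathcal T$ are short.* If $x_k\in\mathcal T$, then

$$|\varphi(x_k)-\varphi(x_{k+1})|\le C\varepsilon\ell_k+o(1)\,\ell_k^4.$$

For $\ell_k\le1/4$ this follows from Taylor's formula, since $\varepsilon h^{1-j}\ell_k^j\le\varepsilon\ell_k+\varepsilon h^{1-p}\ell_k^p$ for $1\le j\le p$. For $\ell_k>1/4$ it follows from $\sup|\varphi|=o(1)$. Lemma 4.1 thus applies with $\zeta=C\varepsilon$. Since $w_0=0$, as long as $x_0,\dots,x_k\in\mathcal T$ we have

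$$|w_k|+|w_{k+1}|\le C\varepsilon^{2/3},\qquad\ell_k\le C\varepsilon^{1/3}. \tag{4.13}$$

*The iterates stay in the channel.* Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(y)=\max\{-V,\min\{y,V\}\}$. Put

$$\Psi:=\psi(w)+K\varepsilon b=\psi(w)+\varphi+8\varepsilon u\qquad\text{on }\mathcal T.$$

For a small constant $c$, we prove by induction on $k\le c\Lambda\varepsilon^{-1/3}$ that

$$x_k\in\mathcal T,\qquad w_k\ge-V,\qquad\Psi(x_k)\le K\varepsilon h/16,\qquad|u(x_k)-\Lambda/2|\le Ck\varepsilon^{1/3}. \tag{4.14}$$

This is clear for $k=0$. Assume it up to $k$. Then $v(x_k)\le h/4$ and $|u(x_k)-\Lambda/2|\le\Lambda/8$. By (4.11) and (4.13), the segment $[x_k,x_{k+1}]$ lies in $\mathcal T$. This gives the first and last properties for $k+1$.

Write $s=s_k$, $t=t_k$, $\nu=x_k/\|x_k\|$ and $s_\nu=\langle s,\nu\rangle$. Gradients below are taken at $x_k$. We have

$$w_{k+1}=w_k+ts_\nu+\xi,\qquad0\le\xi\le C\ell_k^2. \tag{4.15}$$

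The lower bound on $|t|$ gives $\|s\|\le C\varepsilon^{1/3}\log^2(1/\varepsilon)$ and $|s_\nu|\le C\varepsilon^{2/3}\log^2(1/\varepsilon)$. Define

$$y=w_k+s_\nu,\qquad\hat g=y\nu+\nabla\varphi,\qquad\beta=\lambda_k+\max\{w_k,0\}/\|x_k\|.$$

The quantities $V\|s\|$, $|w_ks_\nu|$ and $\|\nabla^2\varphi(x_k)s\|$ are all $o(\varepsilon)$. Thus (4.1) and (4.4) give $\|\hat g+\beta s\|\le\frac12\beta\|s\|+o(\varepsilon)$. Since $\|\hat g\|\ge2\varepsilon$, we get $\beta\|s\|\ge\varepsilon$, and then $\|\hat g+\beta s\|\le\frac35\beta\|s\|$. This bounds the angle between $\hat g$ and $-s$:

$$\langle\hat g,s\rangle=ys_\nu+\langle\nabla\varphi,s\rangle\le-\tfrac45\|\hat g\|\|s\|. \tag{4.16}$$

In particular, $\langle g_k,s\rangle=\langle\hat g,s\rangle-s_\nu^2\le-\varepsilon\|s\|$. On the other hand, (4.15) and $w_k\ge-V$ give

$$0\ge f(x_{k+1})-f(x_k)\ge w_k(w_{k+1}-w_k)+\varphi(x_{k+1})-\varphi(x_k)\ge t\langle g_k,s\rangle-o(\varepsilon)\ell_k.$$

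Hence $t>0$.

If $|y|>V$, then (4.12) and (4.16) imply

$$ys_\nu\le-\tfrac12|y|\|s\|. \tag{4.17}$$

So $y<-V$ would force $s_\nu>0$ and $w_k<y<-V$, which is false. Thus $y\ge-V$, and (4.15) gives $w_{k+1}\ge-V$.

It remains to bound $\Psi$. By (4.16) when $|y|\le V$, and by (4.17) and (4.12) otherwise,

$$\psi'(y)s_\nu+\langle\nabla\varphi,s\rangle\le-\tfrac45\|\nabla\varphi\|\|s\|.$$

Convexity gives $\psi(w_{k+1})-\psi(w_k)\le t\psi'(y)s_\nu+V\xi$. Therefore

$$\Psi(x_{k+1})-\Psi(x_k)\le\left(-\tfrac45\|\nabla\varphi\|+8\varepsilon\|\nabla u\|+o(\varepsilon)\right)\ell_k.$$

If $v(x_k)\ge h/8$, this is negative by (4.12). If $v(x_k)<h/8$, then (4.13) directly gives $\Psi(x_{k+1})\le K\varepsilon h/64+o(\varepsilon h)$. This completes the proof of (4.14).

*Conclusion.* No iterate with $k\le c\,h^{1-\alpha}\varepsilon^{-1/3}$ is $\varepsilon$-stationary. The exponent of $1/\varepsilon$ in this bound is

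$$\frac13+\frac{\alpha-1}{p-1+2\gamma}.$$

It exceeds $\theta(n,p)-\delta$ when $\gamma$ is small and $\alpha$ is close to $\min\{n-1,p\}$. □

For small $\varepsilon$, the step lengths of Algorithm 1 satisfy the restriction in Theorem 4.4. Its exponent is therefore optimal among Newton-type methods with this restriction when $p\ge7$, when $n>p\ge4$, and on $\mathcal C^\infty$ functions. We have not determined the optimal exponent for the remaining pairs $(n,p)$, nor whether $1/3$ can be attained with unit step lengths only.
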